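\documentclass[3p,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}
\title{A characterization of the CARMA(p,q)-Hawkes process by superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The future of a CARMA(p,q)-Hawkes process is determined by a state of dimension $p$, and so is the future of a superposition of any number of independent copies. We prove that this property characterizes the model. Consider a univariate non-explosive counting process, started with no past events, whose intensity is a positive continuous function of the ages of past events and has fading memory. Suppose that, for infinitely many $k$, the future of the superposition of $k$ independent copies depends on its past only through a continuous statistic of a fixed dimension. Then the process is Poisson or CARMA(p,q)-Hawkes with a non-negative kernel, repeated eigenvalues being allowed. No linearity, branching structure or differentiability is assumed. For real-analytic intensities we also show that, for every other process, the dimensions required at any $m$ distinct values of $k$ have average larger than $m/4$. A Markov-modulated Poisson process attains this linear order.
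\end{abstract}
\end{frontmatter}

\section{Introduction}

Counting processes are the usual description of insurance claims, defaults and orders in a market, and the model of \citet{hawkes} with exponential kernel is a standard choice when such events cluster. Two properties make it convenient. First, its past can be replaced by a state of fixed dimension, so that forecasts and likelihoods are computed recursively. Second, it is stable under pooling. If independent portfolios follow the same model, their total follows it too, with a larger baseline. The same equations therefore apply whatever the number of policies or traders behind the data.

The exponential kernel gives a rigid autocorrelation function. \citet{mpr} removed this restriction by letting the intensity follow a continuous-time autoregressive moving average (CARMA) equation driven by the counting process. Their CARMA(p,q)-Hawkes process keeps both properties. Many other models have a finite-dimensional state, for instance: a) nonlinear Hawkes processes \citep{bm} with exponential or Erlang kernels \citep{dlo}; b) Markov-modulated Poisson processes \citep{fmh}; and c) intensities computed by recurrent neural networks \citep{me}. It is natural to ask how much further the exponential model can be generalized before one of the two properties is lost.

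We show that the CARMA(p,q)-Hawkes family is already the largest possible one. We work with univariate non-explosive processes, started with no past events, whose intensity is a positive continuous function of the ages of past events and in which a remote event loses its influence. Let $d_k$ be the least dimension of a continuous statistic of the past that determines the future of the superposition of $k$ independent copies. Theorem~\ref{thm1} states that there are only two cases. Either the process is CARMA-Hawkes (Poisson included) and $d_k$ equals its order for every $k$, or $d_k\to\infty$. Thus the linearity of the intensity, the absence of inhibition and the rational Laplace transform of the kernel all follow from a bound on dimension. For real-analytic intensities, Theorem~\ref{thm2} adds that in the second case $d_1+\dots+d_m>m^2/4$ for all $m$, which is the best possible order.

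The closest earlier results are of three kinds. First, \citet{kw} and \citet{dfs} characterize branching and affine processes by an additivity property of the Markov state itself. Here only the events are added. The state of the total may be any continuous function of the pooled event times, chosen afresh for each $k$, and its additivity has to be proved. Second, closure under superposition has been studied within specific classes, notably renewal processes, where it leads to the Poisson process \citep{mw,samuels}, and spatial Markov point processes \citep{vl}. Third, finite-dimensional sufficient statistics and filters are known to be exceptional \citep{bnp,sawitzki,cmm}. Our first step, in which a sum over events is shown to span a finite-dimensional space, is in the spirit of those results. We know of no earlier characterization of Hawkes processes by the dimension of their superpositions.

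The proof borrows several tools. Continuous statistics are handled with the Borsuk--Ulam theorem, as in the theory of nonlinear widths \citep{dhm}. Bounding a state dimension by the rank of a past-to-future map is classical in realization theory; see \citet{emerson} for a recent use in filtering. Janossy densities at coalescing points are also used by \citet{petrillo}, who determines which linear Hawkes processes are Cox processes. Finally, the transcendence theorem of \citet{ax} lets us separate the contribution of single events from that of their interactions.

Section~\ref{sec2} recalls the CARMA(p,q)-Hawkes process, and Section~\ref{sec3} defines the general class of models and computes the predictive state of a superposition. Section~\ref{sec4} proves the characterization and Section~\ref{sec5} the growth bound. Section~\ref{sec6} gives two applications and Section~\ref{sec7} concludes. Three general lemmas are proved in the appendices.

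\section{The CARMA(p,q)-Hawkes process}\label{sec2}

Let $a(z)=z^p+a_1z^{p-1}+\dots+a_p$ and $b(z)=b_0+\dots+b_qz^q$, with $q<p$, be real polynomials without common zeros. Let $\mathbf A$ be the companion matrix of $a$, and let $\mathbf e=[0,\dots,0,1]^\top$ and $\mathbf b=[b_0,\dots,b_q,0,\dots,0]^\top$ be vectors in $\R^p$.

\begin{definition}\label{def1}
Suppose that $\mu>0$, that the zeros of $a$ have negative real parts and that $h(t):=\mathbf b^\top e^{\mathbf At}\mathbf e\ge0$ for $t\ge0$. The CARMA(p,q)-Hawkes process is the counting process $N$ with intensity
\[
\lambda_t=\mu+\mathbf b^\top X_{t-}=\mu+\int_{(0,t)}h(t-s)\,\mathrm dN_s,\qquad
\mathrm dX_t=\mathbf AX_t\,\mathrm dt+\mathbf e\,\mathrm dN_t,\quad X_0=\mathbf 0 .
\]
We call it a CARMA-Hawkes process of order $p$. A homogeneous Poisson process is regarded as a CARMA-Hawkes process of order $0$.
\end{definition}

This is the model of \citet{mpr}, with repeated eigenvalues allowed. We do not impose the stationarity condition $\int_0^\infty h<1$. The Laplace transform of $h$ is $b/a$. The admissible kernels are therefore exactly the non-negative exponential polynomials that tend to zero at infinity. Here an exponential polynomial is a linear combination of functions $t^je^{\gamma t}$ with $\gamma\in\mathbb C$.

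For any counting process $N$, we write $N^{(k)}$ for the sum of $k$ independent copies. If $N$ is as in Definition~\ref{def1}, the intensities of the copies add up to $k\mu+\int_{(0,t)}h(t-s)\,\mathrm dN^{(k)}_s$, which depends only on the past of the sum. Hence $N^{(k)}$ is the CARMA-Hawkes process with baseline $k\mu$ and kernel $h$.

\section{Point processes with a finite-dimensional state}\label{sec3}

\subsection{Intensity functions and predictive dimension}

A history with $n$ events, seen from the present, is an element of
\[
\cC_n:=\{x\in\R^n:\ x_1\le\dots\le x_n\le0\},\qquad \cC_0:=\{\emptyset\}.
\]
The interior of $\cC_n$ is denoted by $\cC_n^\circ$. We write $(x,y)$ for the concatenation of two tuples, $x-t$ for the translate of $x$, and $x_B$ for the subtuple with indices in $B$.

\begin{assumption}\label{ass}
$N$ is a non-explosive counting process with event times $0<\tau_1<\tau_2<\cdots$. Its intensity in its own filtration is $\lambda_t=\ell\big((\tau_1,\dots,\tau_{N_{t-}})-t\big)$, where for every $n\ge0$:
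\begin{itemize}
\item[(i)] $\ell$ is continuous and strictly positive on $\cC_n$;
\item[(ii)] (fading memory) $\ell(s,x)\to\ell(x)$ as $s\to-\infty$, uniformly for $x$ in compact subsets of $\cC_n$.
\end{itemize}
\end{assumption}

Assumption~\ref{ass} is in force throughout, and we put $\mu:=\ell(\emptyset)$. We call $N$ \emph{analytic} if, for each $n$, the restriction of $\ell$ to $\cC_n$ extends to a real-analytic function on a neighbourhood of $\cC_n$.

Two histories $x,x'$, possibly of different lengths, are \emph{equivalent} if they lead to the same future:
\begin{equation}\label{equiv}
\ell\big((x,y)-t\big)=\ell\big((x',y)-t\big)\quad\text{for all } l\ge0,\ t\ge 0 \text{ and } 0\le y_1\le\dots\le y_l\le t .
\end{equation}

\begin{definition}\label{def2}
The predictive dimension of $\ell$, or of $N$, is the least integer $p\ge0$ with the following property. For every $n$ there is a continuous map $\xi_n:\cC_n\to\R^p$ such that $x$ and $x'$ are equivalent whenever $\xi_n(x)=\xi_n(x')$. The predictive dimension is $+\infty$ if there is no such $p$.
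\end{definition}

\begin{remark}
Consider a state in a subset of $\R^p$ that follows a continuous semiflow between events and is transformed by a continuous map $J$ at each event. Let the intensity be a positive continuous function of the state. Suppose that the state starts at a rest point $\xi_*$, that the orbit of $J(\xi_*)$ converges to $\xi_*$, and that the process does not explode. Then Assumption~\ref{ass} holds and the predictive dimension is at most $p$. Definition~\ref{def2} asks for less than this: the statistic need not be recursive, and the number of past events is available at no cost.
\end{remark}

\subsection{Likelihood of a superposition}

For $x_1\le\dots\le x_n\le T$, put $x_{n+1}=T$ and define the weights
\begin{equation}\label{w}
w(T;x):=\prod_{j=1}^n\ell\big((x_1,\dots,x_{j-1})-x_j\big)
\exp\Big(-\int_{x_j}^{x_{j+1}}\big[\ell\big((x_1,\dots,x_j)-t\big)-\mu\big]\mathrm dt\Big).
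\end{equation}
We set $w(T;\emptyset)=1$ and extend $w$ symmetrically to unordered tuples. The weights are positive, continuous and invariant under a common translation of $T$ and $x$. The Janossy densities of $N$ on $[0,T]$ are $e^{-\mu T}w(T;x)$ \citep[Section~7.2]{dvj1}. Formula \eqref{w} is equivalent to $w(T;\emptyset)=1$ together with
\begin{equation}\label{ode}
w(T;x,T)=\ell(x-T)\,w(T;x),\qquad \partial_Tw(T;x)+w(T;x,T)=\mu\, w(T;x).
\end{equation}

For symmetric functions of finite tuples $y=(y_1,\dots,y_l)$, define
\begin{equation}\label{conv}
(f*g)(y):=\sum_{A\subset\{1,\dots,l\}}f(y_A)g(y_{A^c}),\qquad
(\exp f)(y):=e^{f(\emptyset)}\sum_{\pi\in\cP_l}\prod_{B\in\pi}f(y_B),
\end{equation}
where $\cP_l$ is the set of partitions of $\{1,\dots,l\}$. The product $*$ is commutative and associative, and its unit $\one$ is the indicator of the empty tuple. On the subtuples of a fixed $y$, the operations \eqref{conv} are the product and the exponential of the finite-dimensional algebra $\R[\varepsilon_1,\dots,\varepsilon_l]/(\varepsilon_1^2,\dots,\varepsilon_l^2)$. The usual rules of calculus therefore apply, and every $f$ with $f(\emptyset)>0$ has an inverse and a unique logarithm. The insertion operator $D_tf(y):=f(t,y)$ is a derivation for $*$.

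Let $c(T;\cdot):=\log w(T;\cdot)$ be the Khinchin densities. In particular $c(T;s)=w(T;s)>0$ for a single point $s$. For real $\theta$ put
\begin{equation}\label{wtheta}
w^\theta(T;x):=\exp\big(\theta c(T;\cdot)\big)(x)=\sum_{\pi\in\cP_n}\theta^{|\pi|}\prod_{B\in\pi}c(T;x_B).
\end{equation}
Let $\Theta$ be the set of $\theta>0$ for which $w^\theta$ is everywhere positive. For $\theta\in\Theta$ define
\[
\ell^\theta(x):=\frac{w^\theta(0;x,0)}{w^\theta(0;x)},\qquad d_\theta:=\text{the predictive dimension of }\ell^\theta .
\]

\begin{lemma}\label{lem1}
For $\theta\in\Theta$, the weights of $\ell^\theta$ are $w^\theta$. Every positive integer $k$ belongs to $\Theta$, and $\ell^k$ is the intensity function of $N^{(k)}$.
\end{lemma}

\begin{proof}
The second identity in \eqref{ode} reads $(\partial_T+D_T)w=\mu w$. Since $\partial_T+D_T$ is a derivation, we obtain $(\partial_T+D_T)c=\mu\one$ and then $(\partial_T+D_T)w^\theta=\theta\mu w^\theta$. As $\ell^\theta(\emptyset)=\theta\mu$, the pair $(\ell^\theta,w^\theta)$ satisfies \eqref{ode}. This proves the first claim.

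For an integer $k$, the function $w^k=w*\dots*w$ is positive. Janossy densities of independent processes combine by $*$ under superposition, so those of $N^{(k)}$ are $e^{-k\mu T}w^k$.
\end{proof}

\subsection{The predictive state}

Let $\cR$ be the space of real functions $f(T,y)$, where $T\ge0$ and $y$ is a finite tuple in $[0,T]$, that are symmetric in $y$. The operations \eqref{conv}, applied for each $T$, make $\cR$ an algebra. \emph{Products, quotients, exponentials and logarithms of elements of $\cR$ always refer to this structure.} Limits, continuity and derivatives of $\cR$-valued maps are understood at each fixed $(T,y)$. The rank of such a map at a point is the dimension of the span of its partial derivatives.

A \emph{test map} is a linear map $\varphi:\cR\to\R^M$ whose components are finite linear combinations of point evaluations. Evaluations separate the elements of $\cR$. Hence every linear map from a finite-dimensional subspace of $\cR$ to $\R^M$ is the restriction of a test map.

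For a non-empty history $x\in\cC_n$ and a point $s\le0$, define elements of $\cR$ by
\[
C_x(T,y):=c(T;x,y),\qquad u_s:=\log\frac{C_s}{c(0;s)},\qquad K_x:=\frac{C_x}{C_{x_1}\cdots C_{x_n}} .
\]
Thus $u_s$ describes the effect of one event on the future and $K_x$ describes an interaction between $n$ events. Note that $K_s=\one$. We also set
\begin{equation}\label{PQ}
P^\theta_x:=\sum_{\pi\in\cP_n}\theta^{|\pi|}\prod_{B\in\pi}C_{x_B},\qquad
E_j(x):=\sum_{\substack{\pi\in\cP_n\\|\pi|=n-j}}\prod_{B\in\pi}K_{x_B},\qquad
Q^\theta_x:=\sum_{j\ge0}\theta^{-j}E_j(x).
\end{equation}
Then $E_0=\one$ and $P^\theta_x=\theta^nC_{x_1}\cdots C_{x_n}Q^\theta_x$. For $\theta\in\Theta$ we have $P^\theta_x(T,\emptyset)=w^\theta(T;x)>0$, so we can define the \emph{predictive state}
\begin{equation}\label{F}
F^\theta(x):=\log\frac{P^\theta_x}{w^\theta(0;x)}
=\sum_{i=1}^nu_{x_i}+\log Q^\theta_x-\big(\log Q^\theta_x(0,\emptyset)\big)\one .
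\end{equation}

\begin{lemma}\label{lem2}
Two histories $x,x'$ are equivalent for $\ell^\theta$ if and only if $F^\theta(x)=F^\theta(x')$. Moreover, $u_s\to0$ as $s\to-\infty$.
\end{lemma}

\begin{proof}
Put $W_x^\theta(T,y):=w^\theta(T;x,y)$. In \eqref{wtheta}, separate the blocks that contain a point of $x$ from those that do not. This gives $W^\theta_x=W^\theta_\emptyset P^\theta_x$, that is,
\[
W^\theta_x/w^\theta(0;x)=W^\theta_\emptyset\exp F^\theta(x).
\]
By \eqref{w} and Lemma~\ref{lem1}, the left-hand side is determined by the future intensities $\ell^\theta((x,y)-t)$. By \eqref{ode}, it determines them. Since $W^\theta_\emptyset$ is invertible, the first claim follows.

Fading memory and \eqref{w} give $W^1_s/w(0;s)\to W^1_\emptyset$. As $F^1(s)=u_s$, the second claim follows.
\end{proof}

\section{Characterization of the CARMA(p,q)-Hawkes process}\label{sec4}

\begin{theorem}\label{thm1}
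Let $N$ satisfy Assumption~\ref{ass}, and let $d_k$ be the predictive dimension of $N^{(k)}$. If $N$ is a CARMA-Hawkes process of order $p$, then $d_k=p$ for every $k$. Otherwise $d_k\to\infty$ as $k\to\infty$.
\end{theorem}

Taking $k=2,4,8,\dots$ gives the maximality property announced in the introduction.

\begin{corollary}\label{cor1}
Consider a family of processes that satisfy Assumption~\ref{ass} and have predictive dimension at most $p$. Suppose that it contains $N^{(2)}$ whenever it contains $N$. Then all its members are CARMA-Hawkes processes of order at most $p$. These processes themselves form such a family.
\end{corollary}

The proof uses a bound on dimension that is preserved under limits. Let $\mathbb S^p$ be the unit sphere of $\R^{p+1}$. A continuous map $f:D\to\R^M$ is \emph{$p$-thin} if, for every continuous $\gamma:\mathbb S^p\to D$, there is $\sigma\in\mathbb S^p$ with $f(\gamma(\sigma))=f(\gamma(-\sigma))$. An $\cR$-valued map is $p$-thin if its composition with every test map is $p$-thin.

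The Borsuk--Ulam theorem \citep{borsuk} states that every continuous map $\mathbb S^p\to\R^p$ takes the same value at some pair of antipodal points. Applying it to $\xi_n\circ\gamma$ and using Lemma~\ref{lem2}, we obtain
\begin{equation}\label{BU}
d_\theta\le p\quad\Longrightarrow\quad F^\theta\text{ is $p$-thin on every }\cC_n .
\end{equation}
The main part of Theorem~\ref{thm1} therefore follows from the next statement.

\begin{proposition}\label{prop}
Suppose that there are an integer $p$ and an infinite set $S\subset\mathbb N$ such that $F^k$ is $p$-thin on $\cC_n$ for all $k\in S$ and all $n$. Then $N$ is a CARMA-Hawkes process.
\end{proposition}

\subsection{Finite-dimensional spans and analyticity}

Let $U:=\operatorname{span}\{u_s:s\le0\}$ and $\mathcal K_m:=\operatorname{span}\{K_x:x\in\cC_m\}$.

\begin{lemma}\label{lem3}
Under the hypothesis of Proposition~\ref{prop}, the space $U$ and all the spaces $\mathcal K_m$ are finite-dimensional.
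\end{lemma}

\begin{proof}
Fix a test map $\varphi$. As $k\to\infty$ we have $Q_x^k\to\one$, so $\varphi F^k(x)\to\sum_i\varphi u_{x_i}$ uniformly on compact subsets of $\cC_n$. The limit is $p$-thin by Lemma~\ref{lemA1}(a). Lemma~\ref{lemA2} gives $\dim\varphi(U)\le p+2$. Since $\varphi$ is arbitrary, $\dim U\le p+2$.

We have $\mathcal K_1=\R\one$. Let $m\ge2$ and suppose that $\mathcal K_1,\dots,\mathcal K_{m-1}$ are finite-dimensional. Let $V$ be the finite-dimensional space spanned by $U$ and by all products of at most $m$ elements of $\mathcal K_1\cup\dots\cup\mathcal K_{m-1}$.

A partition that contributes to $E_j$ satisfies $\sum_{B}(|B|-1)=j$. Expand $\log Q^k_x$ in powers of $1/k$. The coefficients of $k^{-j}$ with $j\le m-2$ belong to $V$. The coefficient of $k^{-(m-1)}$ is $\sum_{|B|=m}K_{x_B}$ plus an element of $V$. Hence, for every test map $\varphi$ that vanishes on $V$, formula \eqref{F} gives
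\[
k^{m-1}\varphi F^k(x)\longrightarrow\sum_{|B|=m}\varphi K_{x_B},
\]
uniformly on compact subsets of $\cC_n$. Lemmas~\ref{lemA1}(a) and~\ref{lemA2} give $\dim\varphi(\mathcal K_m)\le\binom{p+1+m}{m}$. This bound does not depend on $\varphi$, so it also holds for $\dim\big((\mathcal K_m+V)/V\big)$.
\end{proof}

Define the scalar functions
\[
\kappa(T;x):=\frac{c(T;x)}{\prod_ic(T;x_i)},\qquad h(t):=\ell(-t)-\mu\quad(t\ge0).
\]
From $c(0;0)=\mu$ and \eqref{w}--\eqref{wtheta} we obtain
\begin{equation}\label{hk}
h(t)=\mu\,\kappa(0;-t,0),\qquad c(T;s)=\mu\exp\Big(-\int_0^{T-s}h(t)\,\mathrm dt\Big).
\end{equation}

\begin{lemma}\label{lem4}
If $U$ and all the $\mathcal K_m$ are finite-dimensional, then $h$ is an exponential polynomial and $N$ is analytic.
\end{lemma}

\begin{proof}
We use the classical argument for translation-invariant spaces \citep{ak}. For an ordered $n$-tuple, $\kappa(T;x)$ is a function of the $n$ gaps $x_2-x_1,\dots,x_n-x_{n-1},T-x_n$. Fix $1\le m\le n$ and put $l=n-m$.

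For $x\in\cC_m$ let $v=\sum_iu_{x_i}\in U$. Then $C_x=\prod_ic(0;x_i)\,K_x\exp v$, and $e^{v(T,\emptyset)}\prod_ic(0;x_i)=\prod_ic(T;x_i)$. For $0\le y_1\le\dots\le y_l\le T$ it follows that
\[
\kappa(T;x,y)=\frac1{\prod_jc(T;y_j)}\sum_{A\subset\{1,\dots,l\}}K_x(T,y_A)\sum_{\pi}\prod_{B\in\pi}v(T,y_B),
\]
where $\pi$ runs over the partitions of $A^c$. The right-hand side is a polynomial of bounded degree in $(K_x,v)\in\mathcal K_m\times U$. The continuous functions $(T,y)\mapsto\kappa(T;x,y)$, $x\in\cC_m$, therefore span a finite-dimensional space.

Since $\kappa(T+t;x,y+t)=\kappa(T;x-t,y)$, this space is invariant under the shifts $(T,y)\mapsto(T+t,y+t)$, $t\ge0$. The shifts form a continuous semigroup on it, so they have the form $e^{t\mathbf M}$ for some matrix $\mathbf M$. Take $x_m=0$ and $y_1=0$, or $T=0$ if $l=0$. A shift by $t$ then makes the $m$-th gap equal to $t$ and leaves the other gaps unchanged. Thus, as a function of its $m$-th gap, $\kappa$ lies in the span of the entries of $e^{t\mathbf M}$, whatever the other gaps are.

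An element of this span is recovered from its values at finitely many fixed nodes by a fixed linear interpolation formula. Applying these formulas to each gap in turn expresses $\kappa$ as a finite sum of products of exponential polynomials in the gaps. By \eqref{hk}, $h$ is an exponential polynomial. It follows that $c$ and $w$ extend analytically from the ordered region, and hence so does $\ell(x)=w(0;x,0)/w(0;x)$.
\end{proof}

\subsection{Removal of a remote event}

\begin{lemma}\label{lem5}
Suppose that $N$ is analytic and $\dim U<\infty$. Let $\theta\in\Theta$. As $s\to-\infty$,
\[
Q^\theta_{(s,x)}\to Q^\theta_x\qquad\text{and}\qquad F^\theta(s,x)\to F^\theta(x).
\]
At each $(T,y)$ the convergence holds together with the first derivatives in $x$, locally uniformly on $\cC_n^\circ$.
\end{lemma}

\begin{proof}
Choose a basis $u_{s_1},\dots,u_{s_d}$ of $U$ and write $u_s=\sum_j\alpha_j(s)u_{s_j}$. By Lemma~\ref{lem2}, $\alpha_j(s)\to0$.

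Fix $t>0$. If $s<-t$ and $z$ is a tuple in $[-t,T]$, translation invariance gives $c(T;s,z)=C_{s+t}(T+t,z+t)$. Hence
\[
\frac{c(T;s,z)}{c(T;s)}=\sum_{\pi}\prod_{B\in\pi}\sum_j\alpha_j(s+t)\,u_{s_j}(T+t,z_B+t),
\]
where $\pi$ runs over the partitions of the indices of $z$. Let $x_1>-t$ and take for $z$ any non-empty subtuple of $(x,y)$. The functions $u_{s_j}(T+t,z_B+t)$ are analytic in $x$ and do not depend on $s$. So the right-hand side tends to zero, locally uniformly, together with its derivatives in $x$.

It follows that $C_s/c(T;s)\to\one$ and that $C_{(s,x_B)}/c(T;s)\to0$ for $B\ne\emptyset$. Therefore $K_{(s,x_B)}\to0$ in the same sense. In $Q^\theta_{(s,x)}$ only the partitions in which $s$ is a singleton survive, and their sum is $Q^\theta_x$. The claim for $F^\theta$ follows from \eqref{F} and $u_s\to0$.
\end{proof}

\subsection{Linearity of the intensity}

We use the following theorem of \citet{ax}. \emph{If $v_1,\dots,v_j\in\zeta\,\mathbb C[[\zeta]]$ are linearly independent over $\mathbb Q$, then the field generated over $\mathbb C(\zeta)$ by $v_1,\dots,v_j,e^{v_1},\dots,e^{v_j}$ has transcendence degree at least $j$ over $\mathbb C(\zeta)$.}

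\begin{proof}[Proof of Proposition~\ref{prop}]
Lemmas~\ref{lem3}, \ref{lem4} and~\ref{lem5} apply. By Lemma~\ref{lemA1}(b), $F^k$ has rank at most $p$ on every $\cC_n^\circ$, for every $k\in S$.

Fix $T\ge0$ and a signed measure $\nu$ on $[0,T]$ with finite support. For $f\in\cR$ define the formal power series
\[
\langle f\rangle:=\sum_{l\ge0}\frac{\zeta^l}{l!}\int f(T,y)\,\nu^{\otimes l}(\mathrm dy)\in\R[[\zeta]] .
\]
The map $f\mapsto\langle f\rangle$ is an algebra homomorphism and commutes with the exponential. Put $\bar f:=\langle f\rangle/f(T,\emptyset)$ when $f(T,\emptyset)>0$, and put $\tilde f:=\langle f\rangle-f(T,\emptyset)$. Let $\tilde U:=\{\tilde u:u\in U\}$. By \eqref{F},
\begin{equation}\label{split}
\overline{\exp F^k(x)}=e^{v(x)}\,\overline{Q^k_x},\qquad v(x):=\sum_i\tilde u_{x_i}\in\tilde U .
\end{equation}
Let $\cW_n$ be the span of the series $\langle E_j(x)\rangle$, over all $j$ and all histories $x$ with at most $n$ events. It is finite-dimensional by Lemma~\ref{lem3}, and it contains $\overline{Q_x^k}$ for every $k$ and every $x\in\cC_n$.

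\smallskip
\emph{Step 1: for $k\in S$, the map $x\mapsto\overline{Q^k_x}$ has rank at most $p$ on $\cC^\circ_n$.}
Let $\mathbb L\subset\mathbb C((\zeta))$ be the field generated over $\mathbb C(\zeta)$ by $\cW_n$ and $\tilde U$. It has finite transcendence degree over $\mathbb C(\zeta)$. By Ax's theorem, the set
\[
G:=\{v\in\tilde U:\ e^v\in\mathbb L\}
\]
spans a finite-dimensional vector space over $\mathbb Q$. Hence $G$ is countable.

Take a point of $\cC_n^\circ$ where $F^k$ has its maximal rank $r\le p$. Choose $r$ evaluations of $F^k$ with independent differentials there, and complete them to a chart onto a box. By maximality of the rank, every evaluation of $F^k$ depends only on these $r$ coordinates. Thus $F^k$ is constant on each slice of the box obtained by fixing them.

If $x$ and $x'$ lie in the same slice, \eqref{split} gives $e^{v(x)-v(x')}=\overline{Q^k_{x'}}/\overline{Q^k_x}\in\mathbb L$, so $v(x)-v(x')\in G$. A slice is connected, $v$ is continuous and $G$ is countable. Therefore $v$ is constant on each slice, and so is $\overline{Q^k_x}$. Its minors of size $p+1$ vanish on an open set. By analyticity they vanish on all of $\cC_n^\circ$.

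\smallskip
\emph{Step 2: the spaces $\cW_n$ stop growing.}
Let $r_n(k)\le p$ be the maximal rank of $x\mapsto\overline{Q^k_x}$ on $\cC_n^\circ$. By Lemmas~\ref{lem5} and~\ref{lemB}, it is non-decreasing in $n$. By a diagonal argument we may replace $S$ by an infinite subset along which, for each $n$, $r_n(k)$ is eventually equal to a constant $r_n$. There is $n_0$ such that $r_n=r_{n_0}$ for all $n\ge n_0$. Put $\cW:=\cW_{n_0}$.

Fix $n>n_0$ and take $k\in S$ so large that $r_{n_0}(k)=\dots=r_n(k)$. We show by induction on $m=n_0,\dots,n$ that $\overline{Q_x^k}\in\cW$ for all $x\in\cC_m$. This holds for $m=n_0$. If it holds for some $m<n$, then Lemma~\ref{lemB} gives it on a non-empty open subset of $\cC_{m+1}^\circ$. Since $\cW$ is finite-dimensional, membership of $\cW$ is expressed by linear equations, each involving finitely many coefficients. These equations extend to $\cC^\circ_{m+1}$ by analyticity and to $\cC_{m+1}$ by continuity. This completes the induction.

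Thus, for $x\in\cC_n$, the polynomial $\sum_jk^{-j}\langle E_j(x)\rangle$ in $1/k$ takes values in $\cW$ for infinitely many $k$. Its coefficients therefore lie in $\cW$:
\begin{equation}\label{EW}
\langle E_j(x)\rangle\in\cW\qquad\text{for all $j$ and all histories $x$ of any length.}
\end{equation}

\smallskip
\emph{Step 3: the pair interaction does not depend on future events.}
Fix $s\le s'\le0$ and $\alpha,\beta\in\{0,1\}$. Let $x^M$ consist of $\alpha M$ copies of $s$ and $\beta M$ copies of $s'$. In a partition that contributes to $E_j$, the blocks with at least two elements cover at most $2j$ indices, with equality only if they are $j$ pairs. Hence, as $M\to\infty$,
\[
\frac{j!\,2^j}{M^{2j}}E_j(x^M)\longrightarrow\Gamma^j,\qquad
\Gamma:=\alpha^2K_{(s,s)}+2\alpha\beta K_{(s,s')}+\beta^2K_{(s',s')} .
\]
By \eqref{EW}, all the powers of $\langle\Gamma\rangle$ lie in the finite-dimensional space $\cW$. The powers of a non-constant formal series are linearly independent, so $\langle\Gamma\rangle$ is constant. Taking $(\alpha,\beta)=(1,0),(0,1),(1,1)$ shows that $\langle K_{(s,s')}\rangle$ is constant.

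This holds for every $T$ and every $\nu$. For $\nu=\sum_{i=1}^l\nu_i\delta_{y_i}$, the coefficient of $\zeta^l\nu_1\cdots\nu_l$ in $\langle f\rangle$ is $f(T,y)$. Therefore $K_{(s,s')}(T,y)=0$ whenever $y\ne\emptyset$, while $K_{(s,s')}(T,\emptyset)=\kappa(T;s,s')$. By translation invariance,
\begin{equation}\label{pair}
c(T;s,s',\cdot)=\kappa(T;s,s')\;c(T;s,\cdot)*c(T;s',\cdot)\quad\text{on tuples in }[s',T],
\end{equation}
for all real $s\le s'\le T$.

\smallskip
\emph{Step 4: the intensity is additive.}
Take $T=0$ and abbreviate $w_x:=w(0;x,\cdot)$ and $c_s:=c(0;s,\cdot)$. We claim that, for $x\in\cC_n$,
\begin{equation}\label{prod}
w_x=\prod_{j=1}^n\Big(1+\sum_{i<j}\kappa(0;x_i,x_j)\Big)\;w_\emptyset*c_{x_1}*\dots*c_{x_n}\quad\text{on tuples in }[x_n,0].
\end{equation}
For $n=1$ this is $D_sw_\emptyset=w_\emptyset*c_s$, which follows from $w=\exp c$. To pass from $x$ to $(x,t)$ with $t\ge x_n$, apply the derivation $D_t$ to \eqref{prod}. On tuples in $[t,0]$ we have $D_tw_\emptyset=w_\emptyset*c_t$ and, by \eqref{pair}, $D_tc_{x_i}=\kappa(0;x_i,t)\,c_{x_i}*c_t$. This gives \eqref{prod} for $(x,t)$.

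Evaluate \eqref{prod} at the empty tuple for the histories $(x,0)$ and $x$, and divide. By \eqref{hk},
\[
\ell(x)=\mu\Big(1+\sum_i\kappa(0;x_i,0)\Big)=\mu+\sum_ih(-x_i).
\]
Taking $n$ equal points gives $\mu+nh(t)>0$ for all $n$, so $h\ge0$. By Lemma~\ref{lem4}, $h$ is an exponential polynomial, and by fading memory it tends to zero. Hence $N$ is a CARMA-Hawkes process.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
If $d_k$ does not tend to infinity, then $d_k\le p$ for some $p$ and infinitely many $k$. By \eqref{BU} and Proposition~\ref{prop}, $N$ is a CARMA-Hawkes process.

Now let $N$ be CARMA-Hawkes of order $p$. Then so is $N^{(k)}$, and the case $p=0$ is immediate. For $p\ge1$, the statistic $\xi_n(x)=\sum_ie^{-\mathbf Ax_i}\mathbf e$ shows that $d_k\le p$.

Since $a(0)\ne0$, the functions $h'$ and $h$ satisfy the same minimal differential equation. The translates $h'(\cdot-s)$, $s<0$, therefore span a space of dimension $p$. So there are times $t_1,\dots,t_p\ge0$ for which the map $x\mapsto\big(\sum_ih(t_j-x_i)\big)_{j\le p}$ has rank $p$ at some point of $\cC_p^\circ$. This map takes equal values at equivalent histories, so it is $d_k$-thin. Lemma~\ref{lemA1}(b) gives $d_k\ge p$.
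\end{proof}

\begin{remark}
Some restriction such as Assumption~\ref{ass} is needed. Mixed Poisson processes with an arbitrary mixing law are closed under superposition, and $(t,N_t)$ determines their future. Their intensity depends on calendar time and never forgets an event.
\end{remark}

\section{Growth of the dimension outside the CARMA(p,q)-Hawkes class}\label{sec5}

For analytic models the alternative in Theorem~\ref{thm1} becomes quantitative, with a constant that does not depend on the model.

\begin{theorem}\label{thm2}
Let $N$ satisfy Assumption~\ref{ass} and be analytic. If $N$ is not a CARMA-Hawkes process, then
\[
\sum_{\theta\in S}d_\theta>\frac{|S|^2}{4}
\]
for every non-empty finite set $S\subset\Theta$. In particular, $d_1+\dots+d_m>m^2/4$ for all $m\ge1$, and for each $p\ge1$ there are fewer than $4p$ values of $\theta$ with $d_\theta\le p$.
\end{theorem}

\begin{proof}
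Suppose that the inequality fails for $S$, and put $n=\lceil|S|/2\rceil$. The $d_\theta$ are integers, so $\sum_{S}d_\theta\le\lfloor|S|^2/4\rfloor=n(|S|-n)$. Hence
\begin{equation}\label{def}
\sum_{\theta\in S}\max(n-d_\theta,0)\ge n^2 .
\end{equation}

\emph{Step 1: the rank on $\cC_n^\circ$ is less than $n$ for every $\theta\in\Theta$.}
By \eqref{PQ}, $R^\theta_x:=P^\theta_x/\theta$ is a polynomial in $\theta$ of degree $n-1$ when $x\in\cC_n^\circ$. For $\theta\in\Theta$ we have $R^\theta_x=\rho(x)\exp F^\theta(x)$ with a positive scalar $\rho(x)$. Therefore
\[
\partial_iR^\theta_x=R_x^\theta\big(\partial_i\log\rho(x)\,\one+\partial_iF^\theta(x)\big).
\]
The element $R_x^\theta$ is invertible. Each $\partial_iF^\theta(x)$ vanishes at $(0,\emptyset)$, whereas $\one$ does not. It follows that
\begin{equation}\label{rk}
\dim\operatorname{span}\{R^\theta_x,\partial_1R^\theta_x,\dots,\partial_nR^\theta_x\}=1+\operatorname{rank}_xF^\theta\le1+d_\theta ,
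\end{equation}
where the inequality comes from \eqref{BU} and Lemma~\ref{lemA1}(b).

For a test map $\varphi:\cR\to\R^{n+1}$, consider
\[
\Delta(\theta):=\det\big[\varphi R^\theta_x,\ \varphi\,\partial_1R^\theta_x,\ \dots,\ \varphi\,\partial_nR^\theta_x\big].
\]
This is a polynomial of degree at most $(n+1)(n-1)=n^2-1$. The determinant of a polynomial matrix vanishes at a point to an order at least equal to the corank there. By \eqref{rk} and \eqref{def}, $\Delta$ has at least $n^2$ zeros counted with multiplicity. Hence $\Delta\equiv0$ for every $x$ and $\varphi$. By the equality in \eqref{rk}, $F^\theta$ has rank at most $n-1$ on $\cC_n^\circ$ for every $\theta\in\Theta$.

\smallskip
\emph{Step 2: $U$ is finite-dimensional.}
The leading coefficient of $R^\theta_x$ is $C_{x_1}\cdots C_{x_n}$, a positive multiple of $\exp\sum_iu_{x_i}$. The coefficient of $\theta^{n^2-1}$ in $\Delta$ vanishes for every $\varphi$. The computation that gave \eqref{rk} then shows that the derivatives $u'_{x_1},\dots,u'_{x_n}$ are linearly dependent whenever $x_1<\dots<x_n<0$. So the $u'_s$ span a space of dimension at most $n-1$. This space contains every $u_s-u_0$, and therefore $\dim U\le n$.

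\smallskip
\emph{Step 3: the rank is less than $n$ for histories of any length.}
Fix an integer $k\ge1$, and let $r_j$ be the maximal rank of $F^k$ on $\cC_j^\circ$. Lemmas~\ref{lem5} and~\ref{lemB} give $0=r_0\le r_1\le\dots\le r_n\le n-1$. Thus $r_{m+1}=r_m$ for some $m<n$. By Lemmas~\ref{lemB} and~\ref{lem2}, there are a non-empty open set $O\subset\cC_{m+1}^\circ$ and a smooth map $\psi:O\to\cC_m^\circ$ such that each $x\in O$ is equivalent to $\psi(x)$ for $\ell^k$.

By \eqref{equiv}, equivalence is preserved when the same events are appended to both histories. For $x\in O$ and $0<y_1<\dots<y_l<1$ we therefore have
\[
F^k\big((x,y)-1\big)=F^k\big((\psi(x),y)-1\big).
\]
So $F^k$ has rank at most $r_{m+l}$ on a non-empty open subset of $\cC^\circ_{m+l+1}$. By analyticity, $r_{m+l+1}\le r_{m+l}$ for all $l\ge0$. Hence $r_j\le n-1$ for every $j$.

By Lemma~\ref{lemA1}(c), $F^k$ is $(2n-1)$-thin on every $\cC_j$, for every $k$. Proposition~\ref{prop} shows that $N$ is a CARMA-Hawkes process, a contradiction.
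\end{proof}

\section{Application to two classes of models}\label{sec6}

\subsection{The Markov-modulated Poisson process}

This example shows that the order of growth in Theorem~\ref{thm2} cannot be improved. Let a hidden two-state Markov chain with irreducible generator $\mathbf G$ switch the rate of events between two distinct positive values, collected in a diagonal matrix $\boldsymbol\Lambda$. Put $\mathbf D=\mathbf G-\boldsymbol\Lambda$, and start the chain from the probability vector $\boldsymbol\alpha$ that is the left Perron eigenvector of $\mathbf D$.

Until the first event, the conditional law of the chain remains $\boldsymbol\alpha$. After a history $x\in\cC_n$ it is proportional to
\[
\boldsymbol\alpha\boldsymbol\Lambda e^{\mathbf D(x_2-x_1)}\boldsymbol\Lambda\cdots e^{\mathbf D(x_n-x_{n-1})}\boldsymbol\Lambda e^{-\mathbf Dx_n},
\]
and $\ell(x)$ is the mean rate under this law. Thus $\ell$ is positive, bounded and analytic, and it has fading memory by the Perron--Frobenius theorem. It is not constant, because the first event raises it. A Hawkes process with a non-zero kernel has an unbounded intensity function, so this process is not CARMA-Hawkes.

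The sum of $k$ copies is modulated by the number of chains in the second state, which is a Markov chain with $k+1$ states. Its conditional law is a continuous function of the history, lies in a simplex of dimension $k$ and determines the future. Hence $d_k\le k$, and Theorem~\ref{thm2} gives
\[
\frac{m^2}4<d_1+\dots+d_m\le\frac{m(m+1)}2 .
\]

\subsection{Poisson cluster processes}

If $N$ is infinitely divisible, its Khinchin densities are non-negative \citep[Section~10.2]{dvj2}. Then $\Theta=(0,\infty)$ by \eqref{wtheta}, and $\ell^\theta$ is the intensity function obtained when the rate of clusters is multiplied by $\theta$. Theorem~\ref{thm2} has the following consequence.

\begin{corollary}\label{cor2}
Let $N$ satisfy Assumption~\ref{ass} and be analytic and infinitely divisible. If $N$ is not a CARMA-Hawkes process, then $d_\theta=\infty$ for all $\theta>0$ outside a countable set.
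\end{corollary}

For example, add an independent Poisson process of rate $\mu_2>0$ to a Hawkes process with baseline $\mu_1>0$ and kernel $\alpha e^{-\beta t}$, where $0<\alpha<\beta$. The sum is infinitely divisible \citep{ho}. Its weights are the $*$-product of the two families of weights, so they are positive, analytic and satisfy \eqref{ode}. As $s\to-\infty$ they satisfy $w(0;s,x)\to(\mu_1e^{-\alpha/\beta}+\mu_2)\,w(0;x)$ locally uniformly, which gives fading memory.

Write $\gamma_n$ for $c(0;0,\dots,0)$ with $n$ points. For a Hawkes process we have $w(0;0,\dots,0)=\prod_{j=0}^{n-1}(\mu+jh(0))$. Hence $\gamma_n=(n-1)!\,\mu\,h(0)^{n-1}$, and in particular $\gamma_1\gamma_3=2\gamma_2^2$. The Poisson noise increases $\gamma_1$ and leaves the positive numbers $\gamma_2,\gamma_3$ unchanged, so the sum is not a Hawkes process. By Corollary~\ref{cor2}, the model with baselines $(\theta\mu_1,\theta\mu_2)$ has no continuous finite-dimensional filter, except possibly for countably many $\theta$.

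\section{Conclusion}\label{sec7}

Among univariate counting processes with a positive, continuous, time-homogeneous intensity and fading memory, only the CARMA-Hawkes processes keep a state of bounded dimension under superposition. For every other analytic model in this class, the required dimension grows on average at least linearly with the number of pooled sources. The results concern exact prediction. They do not cover multivariate processes or intensities that vanish, and we do not know the best constant in Theorem~\ref{thm2}, which lies between $1/4$ and $1/2$.

\appendix

\section{Properties of thin maps}

\begin{lemma}\label{lemA1}
\begin{itemize}
\item[(a)] If $p$-thin maps $f_k$ converge to a continuous map $f$ uniformly on compact sets, then $f$ is $p$-thin.
\item[(b)] A $p$-thin map of class $C^1$ on an open set has rank at most $p$ everywhere.
\item[(c)] If $f:\cC_n\to\R^M$ is continuous, and is smooth with rank at most $r$ on $\cC_n^\circ$, then $f$ is $(2r+1)$-thin.
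\end{itemize}
\end{lemma}

\begin{proof}
(a) Given $\gamma$, choose $\sigma_k$ with $f_k(\gamma(\sigma_k))=f_k(\gamma(-\sigma_k))$ and pass to a convergent subsequence.

(b) If the rank exceeds $p$ at a point, the map is injective on a small closed affine ball of dimension $p+1$ centred there. The boundary of that ball contradicts thinness.

(c) We use Whitney's projection argument. Suppose that $M>2r+1$. The map $(x,x',t)\mapsto t(f(x)-f(x'))$ on $\cC_n^\circ\times\cC_n^\circ\times\R$ has rank at most $2r+1$. By Sard's theorem its image has measure zero, so it misses some vector $v\ne0$. The projection along $v$ is then injective on $f(\cC_n^\circ)$.

Repeating this step, we obtain a linear map into $\R^{2r+1}$ that is injective on $f(\cC_n^\circ)$. Such a map exists trivially if $M\le2r+1$. The Borsuk--Ulam theorem now gives the required antipodal pair for every $\gamma:\mathbb S^{2r+1}\to\cC_n^\circ$. A continuous map into $\cC_n$ is a uniform limit of continuous maps into $\cC_n^\circ$, and we conclude as in (a).
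\end{proof}

\begin{lemma}\label{lemA2}
Let $g:(-\infty,0]^m\to\R^M$ be continuous and symmetric. Suppose that $G_n(x):=\sum_{|B|=m}g(x_B)$ is $p$-thin on $\cC_n$ for every $n\ge m$. Then the values of $g$ span a space of dimension at most $\binom{p+1+m}{m}$.
\end{lemma}

\begin{proof}
It suffices to bound the span of the values of $g$ on $\{s_1,\dots,s_L\}^m$, for arbitrary $s_1<\dots<s_L\le0$. Consider the homogeneous polynomial map
\[
H(\omega):=\sum_{i_1,\dots,i_m}\omega_{i_1}\cdots\omega_{i_m}\,g(s_{i_1},\dots,s_{i_m}),\qquad\omega\in\R^L .
\]
For a probability vector $\omega$, let $\chi_\omega$ be the quantile function of $\sum_i\omega_i\delta_{s_i}$, and put
\[
x_j^n(\omega):=n\int_{(j-1)/n}^{j/n}\chi_\omega(t)\,\mathrm dt,\qquad j=1,\dots,n .
\]
The map $\omega\mapsto x^n(\omega)\in\cC_n$ is continuous. All coordinates lie in $[s_1,s_L]$, and the number of them equal to $s_i$ is $n\omega_i+O(1)$, uniformly in $\omega$. Hence $m!\,n^{-m}G_n(x^n(\omega))\to H(\omega)$ uniformly on the simplex. By Lemma~\ref{lemA1}(a) and (b), the restriction of $H$ to the relative interior of the simplex has rank at most $p$. By homogeneity, the maximal rank $r$ of $H$ on the open positive orthant is at most $p+1$.

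Take a point of the orthant where the rank is $r$, and an affine subspace $Z$ of dimension $r$ through it on which the differential is injective. By the constant rank theorem, all values of $H$ near this point belong to $H(Z)$. The restriction of $H$ to $Z$ is a polynomial of degree at most $m$ in $r$ variables, so $H(Z)$ spans a space $V$ of dimension at most $\binom{r+m}{m}$.

Since $H$ takes values in $V$ on an open set, all its coefficients lie in $V$. These coefficients are positive multiples of the vectors $g(s_{i_1},\dots,s_{i_m})$.
\end{proof}

\section{Stabilization of the rank}

\begin{lemma}\label{lemB}
Let $I$ be any index set, and let $f_n:\cC_n^\circ\to\R^I$ and $f_{n+1}:\cC_{n+1}^\circ\to\R^I$ have smooth components and maximal ranks $r_n$ and $r_{n+1}$. Suppose that, as $s\to-\infty$, each component of $f_{n+1}(s,\cdot)$ converges to that of $f_n$, locally uniformly and together with its first derivatives. Then $r_{n+1}\ge r_n$. If $r_{n+1}=r_n$, there are a non-empty open set $O\subset\cC^\circ_{n+1}$ and a smooth map $\psi:O\to\cC_n^\circ$ such that $f_{n+1}=f_n\circ\psi$ on $O$.
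\end{lemma}

\begin{proof}
If $n=0$ then $r_0=0$, and $r_1=0$ means that $f_1$ is constant and equal to its limit $f_0$. Let $n\ge1$ and $r=r_n$.

Choose a point $x^0$, a set $I_0\subset I$ of $r$ components and a set $B$ of $n-r$ coordinates such that
\[
\Phi(x):=\big(f_n^{I_0}(x),\,x_B\big)
\]
has an invertible differential at $x^0$. The maps $\Phi_s(x):=\big(f_{n+1}^{I_0}(s,x),\,x_B\big)$ converge to $\Phi$ in $C^1$ near $x^0$. By the inverse function theorem, there are a small open ball $D\ni x^0$, an open ball $D'\ni\Phi(x^0)$ and a number $s_0$ such that $\Phi$ and all $\Phi_s$, $s<s_0$, map $D$ diffeomorphically onto sets that contain $D'$. In particular $r_{n+1}\ge r$. For $\eta\in D'$, the inverse $\Phi_s^{-1}(\eta)$ is smooth in $(s,\eta)$ and tends to $\Phi^{-1}(\eta)$ as $s\to-\infty$.

Suppose that $r_{n+1}=r$. The map
\[
(s,\eta)\longmapsto f_{n+1}\big(s,\Phi_s^{-1}(\eta)\big),\qquad s<s_0,\ \eta\in D',
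\]
has rank at most $r$, and $\eta_1,\dots,\eta_r$ are among its components. Its derivative in $s$ therefore vanishes, so it equals its limit $f_n(\Phi^{-1}(\eta))$ as $s\to-\infty$. The conclusion holds with
\[
O:=\{(s,x):\ s<s_0,\ x\in D,\ \Phi_s(x)\in D'\},\qquad \psi(s,x):=\Phi^{-1}(\Phi_s(x)).\qedhere
\]
\end{proof}

\end{document}
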